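\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LQ}{\ensuremath{\mathrm{LQST}}}
\newcommand{\LR}{\ensuremath{\mathrm{LQST}^{R}}}
\newcommand{\LRh}{\ensuremath{\mathrm{LQST}^{R}_{h}}}
\newcommand{\TR}{\ensuremath{\mathrm{3LQST}_{0}^{R}}}
\newcommand{\TN}{\ensuremath{\mathrm{3LQST}_{0}^{N}}}
\newcommand{\FR}{\ensuremath{\mathrm{4LQS}^{R}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Even}{\mathrm{Even}}
\newcommand{\High}{\mathrm{High}}
\newcommand{\Last}{\mathrm{Last}}
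\newcommand{\Flip}{\mathrm{Flip}}
\newcommand{\Carry}{\mathrm{Carry}}
\newcommand{\El}{\mathrm{El}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}

\title{Small and large models for stratified syllogistics\\ with linked quantifiers and finite enumerations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cantone and Nicolosi-Asmundo proved a small model property for the three-sorted fragment of set theory \TR. We strengthen their theorem in two ways. First, we extend it to a language with any number of sorts, finite enumerations at every sort, unrestricted universal quantifiers, and linked existential quantifiers nested to any depth. For each $h\ge2$, satisfiability is $h$-\NEXP-complete when terms have sort at most $h$ and universal quantifiers have sort below $h$. Second, for a three-sorted subfragment that contains \TR, we compute all the cardinalities, finite or infinite, that the Venn regions of the free set variables take in the models of a formula. This subfragment remains $2$-\NEXP-complete when finiteness predicates and linear cardinality constraints on free set variables are added, although the finite model property is then lost. With universal quantifiers over collections the latter problem is undecidable. So is the extension of \TR{} by two general union literals.
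\end{abstract}

\noindent\textbf{Keywords:} computable set theory, stratified syllogistics, small model property, spectrum, cardinality constraints.

\section{Introduction}

\emph{Computable set theory} seeks classes of set-theoretic formulae, known as \emph{syllogistics}, whose satisfiability can be tested by an algorithm \cite{CFO,COO}. In a \emph{stratified} syllogistic the variables come in sorts, which range over individuals, sets of individuals, collections of such sets, and so on.

Among the quantifier-free stratified languages, decision procedures are known for two-level syllogistic \cite{FO}, for its combinations with arithmetic \cite{CCS}, and for the three-level language $\mathrm{3LSSPU}$ with singleton, powerset and general union \cite{CC}. With only two sorts, arbitrary quantifiers and cardinality constraints can be allowed \cite{KR}. For more sorts, Cantone and Nicolosi-Asmundo introduced quantifiers subject to a \emph{linking} condition \cite{CN3}.\footnote{The preprint \cite{CN3} has a disjunction over $j$ in condition (\ref{eq:link}) below. We use only the conjunctive condition of \cite{CN4,CN}.} They proved a small model property for the four-sorted language \FR{} \cite{CN4} and for the three-sorted language \TR, which has finite enumerations of individuals \cite{CN}.

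In these two languages the number of sorts is fixed, and quantifier blocks can be nested only in decreasing order of sort. Moreover, a small model property does not tell us which \emph{large} models a formula has. It does not decide whether a given set can be infinite, or whether it can have the size of another.

More is known about $\exists^*\forall^*$ sentences. In the simple theory of types, Dawar, Forster and McKenzie \cite{DFM} showed that such a sentence, if true over infinitely many individuals, is true over every sufficiently large finite number of them. In first-order relational logic, Ramsey \cite{Ra} proved that an $\exists^*\forall^*$ sentence with a large enough model has models of all larger cardinalities. Wies, Piskac and Kuncak \cite{WPK} combined that class with cardinality constraints. Neither of these first-order results allows quantifiers over sets.

In this paper we introduce a language \LR{} with infinitely many sorts, which subsumes both \TR{} and \FR. We also single out a three-sorted subfragment \TN{} ($N$ for \emph{nested}), which has the atoms of \TR{} and lets its quantifiers alternate to any depth. We prove the following.
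\begin{itemize}
\item Every satisfiable \LR-formula of length $n$ with sorts at most $h$ has a model with at most $n^{(2n)^h}$ individuals (Theorem~\ref{thm:small}). If universal quantifiers have sort below $h$, where $h\ge2$ is fixed, satisfiability is $h$-\NEXP-complete (Theorem~\ref{thm:hard}).
\item For every \TN-formula one can compute a number above which the sizes of the Venn regions of its free set variables no longer affect satisfiability, whether those sizes are finite or infinite. This determines the sizes of all its models (Theorem~\ref{thm:spectrum}).
\item Satisfiability of \TN-formulae together with finiteness predicates and linear cardinality constraints on free set variables is in $2$-\NEXP{} (Theorem~\ref{thm:card}), even though the number just mentioned has no elementary bound.
\item The second result fails with a fourth sort, and the third fails with universal quantifiers over collections. Also, \TR{} becomes undecidable when general union is added, an extension proposed in the conclusions of \cite{CN} (Section~\ref{sec:limits}).
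\end{itemize}

The small model theorem combines two known constructions: the embedding of type hierarchies in \cite[Lemma~3.1]{DFM}, and the treatment of enumerations and linked witnesses in \cite{CN}. The main new step concerns large models. As in \cite{Ra}, we first make a model homogeneous. Ramsey's theorem, however, controls only sets of bounded size, whereas our quantifiers range over all subsets of the domain. Lemma~\ref{lem:uniform} shows that linking allows the collections to be redefined on the other sets without losing the formula.

Section~\ref{sec:language} defines the languages. Section~\ref{sec:rel} develops the constructions that shrink and enlarge a model, and Section~\ref{sec:sat} derives the decision procedures. Section~\ref{sec:expr} contains examples, lower bounds and the negative results. Section~\ref{sec:concl} lists some open questions.

\section{The language \LQ{} and its subfragments}\label{sec:language}

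The language \LQ{} has variables of every sort $i\ge0$. Those of sorts $0$, $1$ and $2$ are the \emph{individual} variables $x,y,z,\dots$, the \emph{set} variables $X,Y,Z,\dots$, and the \emph{collection} variables $A,C,E,\dots$. Variables are terms. If $t_1,\dots,t_k$, with $k\ge1$, are terms of sort $i$, then the \emph{enumeration} $\{t_1,\dots,t_k\}$ is a term of sort $i+1$. We write $\langle s,t\rangle$ for $\{\{s\},\{s,t\}\}$. The atoms are $s=t$, for terms of equal sort, and $s\in t$, where the sort of $t$ exceeds that of $s$ by one.

Formulae are in negation normal form: they are built from atoms and negated atoms by $\wedge$, $\vee$, universal quantifiers, and existential blocks $(\exists w_1\dots w_k)$. Other uses of $\neg$, and the connectives $\to$ and $\leftrightarrow$, are abbreviations. No variable is bound twice, or is both bound and free. The length $|\psi|$ is the number of symbols of $\psi$, so $|\psi|\ge3$.

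An \emph{interpretation} $\M=(D,M)$ has a nonempty domain $D$ and assigns to each variable $v$ of sort $i$ a value $Mv\in D_i$, where $D_0=D$ and $D_{i+1}=\pow(D_i)$. Quantifiers of sort $i$ range over all of $D_i$, and the other symbols have their usual meaning. We write $\M[\beta]$ for $\M$ modified by a partial assignment $\beta$. We work in ZFC.

\subsection{The restricted fragments}

Let $w_1,\dots,w_k$ be variables of sort $i$ and $v_1,\dots,v_m$ variables of sort $i+1$, with $k,m\ge1$. The \emph{bounded block}
\[
(\exists w_1\dots w_k\in v_1\cap\dots\cap v_m)\,\theta
\]
abbreviates $(\exists w_1\dots w_k)(\bigwedge_{a,b}w_a\in v_b\wedge\theta)$. We call $v_1,\dots,v_m$ its \emph{guards}.

\begin{definition}
The free variables of a formula $\psi$ are called \emph{global} and its bound variables \emph{local}. An existential subformula $\chi$ of $\psi$ is \emph{linked} if it is a bounded block and every local variable free in $\chi$ is one of its guards. The formula $\psi$ is \emph{normalized} if all its existential subformulae are linked.
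\begin{itemize}
\item \LR{} consists of the formulae that become normalized when the existential quantifiers lying in the scope of no universal quantifier are deleted.
\item \LRh{} consists of the \LR-formulae whose terms have sort at most $h$ and whose universal quantifiers have sort below $h$.
\item \TN{} consists of the $\mathrm{LQST}^R_2$-formulae with atoms of the forms
\[
x=y,\quad x\in X,\quad \{x_1,\dots,x_k\}=X,\quad \{x_1,\dots,x_k\}\in A,\quad X=Y,\quad X\in A,
\]
in which every existential quantifier in the scope of a universal one has sort $0$.
\end{itemize}
\end{definition}

An \LR-formula is equivalent to its normalized version with the deleted quantifiers put in front. For satisfiability it therefore suffices to consider normalized formulae.

\begin{proposition}
Every \TR-formula is effectively equivalent to a \TN-formula, and every \FR-formula to an $\mathrm{LQST}^R_3$-formula.
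\end{proposition}

\begin{proof}
Push negations inwards. In a \TR-formula, an existential block that ends up under a universal quantifier has the form $(\exists z_1\dots z_k)\neg\varphi_0$, with $\varphi_0$ quantifier-free. It lies under a single prefix $(\forall Z_1)\dots(\forall Z_m)$, and the definition in \cite{CN} requires
\begin{equation}\label{eq:link}
\neg\varphi_0\to\bigwedge_{i=1}^k\bigwedge_{j=1}^m z_i\in Z_j
\end{equation}
to be valid. So the block is equivalent to $(\exists z_1\dots z_k\in Z_1\cap\dots\cap Z_m)\neg\varphi_0$, which is linked.

Restrictions I and II of \cite{CN4} allow only one further kind of existential block under a universal quantifier, namely $(\exists z_1\dots z_k)\bigwedge_{i,j}\langle z_i,z_j\rangle=A_{ij}$. This is equivalent to
\[
\bigwedge_i(\exists Z\in A_{ii})\bigl(\{Z\}=A_{ii}\wedge(\exists z\in Z)\{z\}=Z\bigr)
\ \wedge\ (\forall\vec z\,)\Bigl(\bigwedge_i\langle z_i,z_i\rangle=A_{ii}\to\bigwedge_{i,j}\langle z_i,z_j\rangle=A_{ij}\Bigr).\qedhere
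\]
\end{proof}

\subsection{Spectra and cardinality constraints}

Let $X_1,\dots,X_p$ be the free set variables of $\psi$. In an interpretation they divide $D$ into the \emph{Venn regions}
\[
\Omega_\sigma=\{u\in D: \text{for all } i,\ u\in MX_i\text{ iff }\sigma_i=1\},\qquad\sigma\in\{0,1\}^p.
\]
The \emph{spectrum} $\Spec(\psi)$ is the class of the vectors $(|\Omega_\sigma|)_\sigma$ arising from models of $\psi$.

A \emph{cardinality constraint} is a propositional combination of atoms
\[
\Fin(\tau)\qquad\text{and}\qquad a_0+\sum_i a_i|\tau_i|\le b_0+\sum_j b_j|\tau'_j|.
\]
Here the $\tau$'s are built from set variables by union, intersection and complement, and the coefficients are natural numbers written in binary. The atom $\Fin(\tau)$ says that $\tau$ is finite, and inequalities are read in cardinal arithmetic. In a conjunction $\psi\wedge\Gamma$ of a formula and a constraint, all variables of $\Gamma$ are free.

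\section{Relativized and uniform interpretations}\label{sec:rel}

Throughout this section $\psi$ is a normalized formula of length $n$ whose terms have sort at most $h$, where $h\ge1$. Its enumerations have fewer than $n$ entries. We put $c=n^{(2n)^h}$.

\subsection{Relativized interpretations}

\begin{definition}
A \emph{core} of a model $\M$ of $\psi$ is a sequence of finite sets $N_i\subseteq D_i$, for $0\le i\le h$, such that $N_0\neq\emptyset$ and the following hold, with $i<h$ in (N2)--(N4).
\begin{itemize}
\item[(N1)] $N_i$ contains the values of the global variables of sort $i$.
\item[(N2)] $|S\cap N_i|\ge\min(|S|,n)$ for every $S\in N_{i+1}$.
\item[(N3)] $S\cap N_i\ne S'\cap N_i$ for all distinct $S,S'\in N_{i+1}$.
\item[(N4)] Let $\chi$ be an existential subformula of $\psi$ with guards of sort $i+1$, and let $\beta$ assign values in $N_{i+1}$ to its local guards. If $\M[\beta]\models\chi$, then $\chi$ has a tuple of witnesses in $N_i$.
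\end{itemize}
\end{definition}

\begin{lemma}\label{lem:core}
Every model of $\psi$ has a core with $|N_i|\le c$ for all $i$.
\end{lemma}

\begin{proof}
Choose $N_h,\dots,N_0$ in this order, inserting only the required elements. Then $|N_h|\le n$. The existential blocks bind at most $n$ variables in all, and each has at most $n$ guards. With $\nu=\max(n,|N_{i+1}|)$ we obtain
\[
|N_i|\le n+n\nu+\nu^2+n\nu^n\le4\nu^{n+1}\le\nu^{2n}.\qedhere
\]
\end{proof}

From now on all cores satisfy this bound. Fix a model $\M$, a core, and any set $D^*$ with $N_0\subseteq D^*\subseteq D$. Following \cite{DFM}, we define maps $e_i\colon D^*_i\to D_i$. The map $e_0$ is the inclusion. Given $e_i$, let $\tr(S)=\{u\in D_i^*:e_i(u)\in S\}$ for $S\in D_{i+1}$, and put
\[
e_{i+1}(U)=\begin{cases}S&\text{if $U=\tr(S)$ with $S\in N_{i+1}$,}\\ e_i[U]&\text{if there is no such $S$,}\end{cases}
\]
where $e_i[U]$ is the image of $U$.

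\begin{lemma}\label{lem:embed}
The maps $e_i$ are well defined, and:
\begin{itemize}
\item[(a)] $e_i$ is injective and its range includes $N_i$;
\item[(b)] $u\in U$ if and only if $e_i(u)\in e_{i+1}(U)$;
\item[(c)] $e_{i+1}(U)=e_i[U]$ whenever $|U|<n$ or $e_{i+1}(U)\notin N_{i+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (a) is clear for $i=0$. Assume it for $i$. By (N3), $\tr$ is injective on $N_{i+1}$, so $e_{i+1}$ is well defined and its range includes $N_{i+1}$. In both cases of the definition $\tr(e_{i+1}(U))=U$. This gives (b) and the injectivity of $e_{i+1}$.

For (c), the only case to check is $U=\tr(S)$ with $S\in N_{i+1}$ and $|U|<n$. Then $|S\cap N_i|<n$, so $S\subseteq N_i$ by (N2). Hence $S=e_i[U]$.
\end{proof}

We omit the index of $e_i$ when it is clear. The \emph{relativization} of $\M$ to $D^*$ is $\M^*=(D^*,M^*)$, where $M^*v=e^{-1}(Mv)$ for every global $v$. In particular, $M^*x=Mx$ and $M^*X=MX\cap D^*$.

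\begin{lemma}\label{lem:rel}
$\M^*\models\psi$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a subformula of $\psi$, and let $\beta$ be an assignment over $D^*$ to the local variables free in $\varphi$. We show by induction that $\M[e\circ\beta]\models\varphi$ implies $\M^*[\beta]\models\varphi$.

By Lemma~\ref{lem:embed}(c), $e$ commutes with the enumerations of $\psi$. By (a) and (b), every atom therefore has the same truth value on both sides. The steps for $\wedge$, $\vee$ and $\forall$ are immediate.

Let $\varphi$ be an existential block with guards of sort $i+1$, true in $\M[e\circ\beta]$. If all guards have values in $N_{i+1}$, then (N4) gives witnesses in $N_i$. Otherwise some local guard has a value $e_{i+1}(U)\notin N_{i+1}$. This value equals $e_i[U]$ and contains all the witnesses. In both cases there are witnesses in the range of $e_i$, and the induction hypothesis applies to their preimages.
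\end{proof}

\subsection{Homogeneous and uniform interpretations}

For the rest of this section $\psi$ is a normalized \TN-formula and $h=2$. Put $K=2^n$ and $L=4^n$.

A \emph{frame} of an interpretation $\M$ is a partition $D=F\cup R_1\cup\dots\cup R_d$, with $d\ge0$, such that:
\begin{itemize}
\item $F$ is finite and contains the values of the global individual variables;
\item $|R_j|\ge L$ for every $j$;
\item the value of each global set variable includes, or is disjoint from, each $R_j$.
\end{itemize}
A set $U\subseteq D$ is \emph{named} if it is the value of a global set variable, and \emph{thin} if $|U\cap R_j|\le K$ for all $j$. Its \emph{colour} is the set of the collection variables $A$ of $\psi$ with $U\in MA$. Its \emph{profile} is
\[
\bigl(U\cap F,\ \min(|U\cap R_1|,K),\ \dots,\ \min(|U\cap R_d|,K)\bigr).
\]
Specifying the colours of all sets amounts to specifying the values of the collection variables.

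\begin{definition}
An interpretation with a frame is \emph{homogeneous} if thin sets with equal profiles have equal colours. It is \emph{uniform} if unnamed sets with equal profiles have equal colours.
\end{definition}

Every profile is the profile of a thin set. A named thin set is a subset of $F$, and a subset of $F$ is the only set with its profile. Consequently a uniform interpretation is homogeneous, and in it every unnamed set has the colour of the thin sets with its profile.

We use the product Ramsey theorem \cite[Section~5.1]{GRS}. Given $k_1,\dots,k_d$, a number of labels and a target size, it provides a computable $N$ with this property: if $|S_j|\ge N$ for all $j$, and the tuples $(U_1,\dots,U_d)$ with $U_j\subseteq S_j$ and $|U_j|=k_j$ are labelled, then the labelling is constant on the tuples drawn from suitable subsets of the $S_j$ of the target size.

\begin{lemma}\label{lem:homog}
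There is a computable function $g(n,f)\ge1$, nondecreasing in $f$, with the following property. Let $\M$ be a model of $\psi$ with a core, and let $F$ be finite with $N_0\subseteq F\subseteq D$. Let $S_1,\dots,S_d\subseteq D\setminus F$ lie in distinct Venn regions and have at least $g(n,|F|)$ elements each. Then there are $R_j\subseteq S_j$ of size $L$ such that the relativization of $\M$ to $D^*=F\cup R_1\cup\dots\cup R_d$ is homogeneous for this frame.
\end{lemma}

\begin{proof}
First shrink each $S_j$, losing a factor of at most $2^c$, so that every member of $N_1$ includes it or is disjoint from it. Label each tuple $(U_1,\dots,U_d)$ of finite sets $U_j\subseteq S_j$ by the function that sends $T\subseteq F$ to the colour of $T\cup U_1\cup\dots\cup U_d$ in $\M$. There are at most $2^{n2^{|F|}}$ labels.

Apply the product Ramsey theorem successively for all $(k_1,\dots,k_d)\in\{0,\dots,K\}^d$. We obtain sets $R_j$ of size $L$ such that the colour in $\M$ of a thin subset of $D^*$ depends only on its profile. Since $d\le2^n$, a sufficient initial size can be computed from $n$ and $|F|$.

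By Lemma~\ref{lem:embed}(b), the colour of $U$ in $\M^*$ is the colour of $e_1(U)$ in $\M$. For $S\in N_1$, the set $S\cap D^*$ either lies in $F$ or includes some $R_j$, and in the second case it is not thin. Hence $e_1(U)=U$ for every thin $U\not\subseteq F$. A subset of $F$ shares its profile with no other set, so $\M^*$ is homogeneous.
\end{proof}

\begin{lemma}\label{lem:uniform}
If $\M$ is a finite homogeneous model of $\psi$, then $\psi$ has a uniform model $\M'$ with the same frame, which differs from $\M$ only on collection variables.
\end{lemma}

\begin{proof}
In $\M'$, let each named set keep its colour, and give each unnamed set the colour that the thin sets with its profile have in $\M$. Then $\M'$ is uniform, and thin sets have the same colour in $\M$ and $\M'$. A permutation of $D$ that fixes $F$ pointwise and maps each $R_j$ onto itself fixes the named sets and preserves profiles. It is therefore an automorphism of $\M'$.

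To prove $\M'\models\psi$, we simulate arbitrary sets in $\M'$ by thin subsets of them in $\M$. Let $\beta$ assign values to $k$ local variables. The \emph{cells} of $\beta$ are the nonempty pieces into which the sets $\beta(Z)$ and the singletons $\{\beta(z)\}$ cut $R_1,\dots,R_d$. Each $R_j$ consists of at most $2^k$ cells. An \emph{$r$-window} for $\beta$ is a set $W$, with $F\subseteq W\subseteq D$, that contains at least $\min(|C|,2^r)$ points of every cell $C$. In particular, it contains every $\beta(z)$.

An assignment $\alpha$ to the same variables is an \emph{$r$-reduct} of $\beta$ if the following hold for some $r$-window $W$.
\begin{itemize}
\item[(R1)] $\alpha(z)=\beta(z)$ for each individual variable $z$.
\item[(R2)] If $\beta(Z)$ is named, then $\alpha(Z)=\beta(Z)$. Otherwise $\alpha(Z)$ is thin, has the profile of $\beta(Z)$, and satisfies $\beta(Z)\cap W\subseteq\alpha(Z)\subseteq\beta(Z)$.
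\item[(R3)] If $\beta(Z)=\beta(Z')$, then $\alpha(Z)=\alpha(Z')$.
\end{itemize}
These conditions survive decreasing $r$ and replacing $W$ by a smaller $r$-window. They also survive dropping variables: a merged cell either has a part with $2^r$ points in $W$, or lies entirely in $W$. Furthermore, since $2^r-1\ge2^{r-1}$ for $r\ge1$,
\begin{equation}\label{eq:point}
\text{if $r\ge1$ and $u\in W$, then $W$ is an $(r-1)$-window for $\beta[z/u]$.}
\end{equation}

\medskip\noindent\textbf{Claim.} \emph{Let $\varphi$ be a subformula of $\psi$ that binds $r$ variables. Let $\alpha$ and $\beta$ be assignments to the local variables free in $\varphi$, with $\alpha$ an $r$-reduct of $\beta$. If $\M[\alpha]\models\varphi$, then $\M'[\beta]\models\varphi$.}

\medskip
For $\varphi=\psi$, with empty assignments and $W=D$, the claim gives the lemma. We prove it by induction on $\varphi$. The steps for $\wedge$ and $\vee$ follow from the remarks above.

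\emph{Literals.} Extend $\alpha$ and $\beta$ by the values of the global individual and set variables. The cells do not change, and (R1)--(R3) still hold. We check that every atom has the same truth value in $\M[\alpha]$ and $\M'[\beta]$.
\begin{itemize}
\item For $x=y$ use (R1). For $x\in Z$, note that $\beta(x)\in W$ and that $\alpha(Z)$ and $\beta(Z)$ agree on $W$.
\item For $\{x_1,\dots,x_k\}=Z$, note that by (R2) the sets $\alpha(Z)$ and $\beta(Z)$ are equal or both have at least $K>k$ elements.
\item For $\{x_1,\dots,x_k\}\in A$, the enumerated set is thin. For $Z\in A$, use (R2) and the definition of $\M'$.
\item For $Z=Z'$, one direction is (R3). If $\beta(Z)\ne\beta(Z')$, these sets differ at a point of $F$ or on a whole cell. So they differ at a point of $W$, and $\alpha(Z)\ne\alpha(Z')$.
\end{itemize}

\emph{Case $\varphi=(\forall z)\theta$.} Let $u\in D$. We must show $\M'[\beta[z/u]]\models\theta$. Exchanging two points of one cell is an automorphism of $\M'$ that fixes $\beta$, so we may assume $u\in W$. By (\ref{eq:point}), $\alpha[z/u]$ is an $(r-1)$-reduct of $\beta[z/u]$, and the induction hypothesis applies.

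\emph{Case $\varphi=(\forall Z)\theta$.} Shrink $W$ so that it has exactly $\min(|C|,2^r)$ points in each cell $C$. If $\beta$ has $k$ variables, then $k+r\le n$, and so
\begin{equation}\label{eq:thin}
|W\cap R_j|\le2^{k+r}\le K\quad\text{for all } j.
\end{equation}
Let $U\subseteq D$. A minimal $(r-1)$-window for $\beta[Z/U]$ has at most $\min(|C|,2^r)$ points in each cell $C$ of $\beta$. Hence it is mapped into $W$ by some permutation that fixes $F$ pointwise and preserves each cell of $\beta$. This permutation is an automorphism of $\M'$ fixing $\beta$. After replacing $U$ by its image, we may assume that $W$ is an $(r-1)$-window for $\beta[Z/U]$.

If $U$ is named, put $V=U$. If $U=\beta(Z')$ for some $Z'$, put $V=\alpha(Z')$. Otherwise choose a thin set $V$ with the profile of $U$ and with $U\cap W\subseteq V\subseteq U$; by (\ref{eq:thin}) there is one. Then $\alpha[Z/V]$ is an $(r-1)$-reduct of $\beta[Z/U]$. Since $\M[\alpha[Z/V]]\models\theta$, we obtain $\M'[\beta[Z/U]]\models\theta$.

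\emph{Case $\varphi=(\exists z_1\dots z_k\in Z_1\cap\dots\cap Z_m)\theta$.} Let $u_1,\dots,u_k$ be witnesses in $\M[\alpha]$. As $\varphi$ is linked, every variable assigned by $\alpha$ is a guard $Z$, and so each $u_i$ lies in $\alpha(Z)\subseteq\beta(Z)$. We can therefore add $u_1,\dots,u_k$ to $W$ without violating (R2). By $k$ applications of (\ref{eq:point}), $\alpha[\vec z/\vec u]$ is an $(r-k)$-reduct of $\beta[\vec z/\vec u]$. By the induction hypothesis, $u_1,\dots,u_k$ are also witnesses in $\M'[\beta]$.
\end{proof}

\subsection{Enlarging a uniform interpretation}

Uniform models can be enlarged by the usual counting argument for monadic logic.

\begin{lemma}\label{lem:stretch}
Let $\M$ be a uniform model of $\psi$ with frame $F,R_1,\dots,R_d$. Let $R'_1,\dots,R'_d$ be disjoint from each other and from $F$, of arbitrary cardinalities $\ge L$. Then $\psi$ has a model $\M'$ on $F\cup R'_1\cup\dots\cup R'_d$ in which, for all global $x$ and $X$,
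\[
M'x=Mx,\qquad M'X=(MX\cap F)\cup\bigcup\{R'_j:R_j\subseteq MX\}.
\]
\end{lemma}

\begin{proof}
Give $M'X$ the colour of $MX$. Give every unnamed set of $\M'$ the colour that the thin sets with the same profile have in $\M$.

Regard the values of individual variables as singletons. Say that assignments $\beta$ in $\M$ and $\beta'$ in $\M'$ \emph{$r$-match} if:
\begin{itemize}
\item the two values of each variable have the same intersection with $F$; and
\item for each $j$ and each pattern of membership in these values, the classes of points of $R_j$ and of $R'_j$ with that pattern have equal cardinalities, or both have at least $2^rK$ points.
\end{itemize}
The empty assignments $n$-match, because $L=2^nK$.

Under $0$-matching assignments, the value of a variable or an enumeration consists, on the two sides, of the same subset of $F$ and of corresponding classes. So the same inclusions hold among these values, and corresponding values have equal profiles and are named by the same variables, if any. They therefore have equal colours, and all atoms have equal truth values.

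Suppose that $\beta$ and $\beta'$ $r$-match, with $r\ge1$, and put $t=2^{r-1}K$. A new value on either side splits each class in two. We copy its intersection with $F$, and we split the corresponding classes as follows. Classes of equal cardinality are split alike. Otherwise both classes have at least $2t$ points. If one of the two parts has fewer than $t$ points, we copy its size exactly; if not, we make two parts of size at least $t$. The extended assignments $(r-1)$-match. Since $t\ge2$, a singleton is answered by a singleton.

By induction, $r$-matching assignments satisfy the same subformulae of $\psi$ that bind at most $r$ variables. Hence $\M'\models\psi$.
\end{proof}

Applying Lemmas~\ref{lem:homog}, \ref{lem:rel}, \ref{lem:uniform} and~\ref{lem:stretch} in this order gives the following.

\begin{corollary}\label{cor:stretch}
Let $\M$ be a model of $\psi$ with a core, and let $F$ be finite with $N_0\subseteq F\subseteq D$. Let $J$ be a set of indices $\sigma$ such that $|\Omega_\sigma\setminus F|\ge g(n,|F|)$. Then $\psi$ has a uniform model with a frame $F,(R_\sigma)_{\sigma\in J}$, where $R_\sigma\subseteq\Omega_\sigma$ and $|R_\sigma|=L$, whose Venn regions are the intersections of the $\Omega_\sigma$ with its domain. Moreover, $\Spec(\psi)$ contains every vector $\kappa$ of cardinals with
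\[
\kappa_\sigma=|\Omega_\sigma\cap F|\quad(\sigma\notin J),\qquad\kappa_\sigma\ge|\Omega_\sigma\cap F|+L\quad(\sigma\in J).
\]
\end{corollary}

\section{The satisfiability problem}\label{sec:sat}

Let $\exp_0(k)=k$ and $\exp_{i+1}(k)=2^{\exp_i(k)}$. The class $h$-\NEXP{} consists of the problems solvable in nondeterministic time $\exp_h(n^{O(1)})$.

\subsection{A small model property for \LR}

\begin{theorem}\label{thm:small}
Every satisfiable \LR-formula of length $n$ whose terms have sort at most $h$, where $h\ge1$, has a model with at most $n^{(2n)^h}$ individuals. Hence satisfiability is decidable for \LR. For fixed $h$, satisfiability for \LRh{} is in $h$-\NEXP.
\end{theorem}

\begin{proof}
Normalize the formula and apply Lemmas~\ref{lem:core} and~\ref{lem:rel} with $D^*=N_0$. Over a domain of bounded size there are finitely many interpretations to test.

For fixed $h$, the bound gives $|D_{h-1}|\le\exp_h(n^{O(1)})$. So the values of the global variables can be guessed in time $\exp_h(n^{O(1)})$. In a normalized \LRh-formula all local variables have sort below $h$, so the formula can be evaluated in time polynomial in $|D_{h-1}|^n$ and $n$.
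\end{proof}

\subsection{The spectrum of a \TN-formula}

For a vector $\kappa$ of cardinals and a natural number $B$, let $\min(\kappa,B)$ be the coordinatewise minimum.

\begin{theorem}\label{thm:spectrum}
Given a \TN-formula $\psi$, one can compute a number $B$ such that, for every vector $\kappa$ of finite or infinite cardinals,
\[
\kappa\in\Spec(\psi)\iff\min(\kappa,B)\in\Spec(\psi).
\]
Consequently, if $\vec x$ and $\vec A$ are the free individual and collection variables of $\psi$, then $(\exists\vec x)(\exists\vec A)\psi$ is effectively equivalent to a propositional combination of atoms $|\Omega_\sigma|\ge k$ with $k\le B$.
\end{theorem}

\begin{proof}
Assume first that $\psi$ is normalized and has $p$ free set variables. Put
\[
b_0=c+L,\qquad b_{i+1}=b_i+g(n,\,c+2^pb_i),\qquad B=b_{2^p+1}.
\]
Let $\kappa$ be the vector of a model $\M$ of $\psi$, and let $\min(\kappa',B)=\min(\kappa,B)$. It suffices to show $\kappa'\in\Spec(\psi)$.

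One of the $2^p+1$ intervals $[b_i,b_{i+1})$, for $0\le i\le2^p$, contains no coordinate of $\kappa$. Fix such an $i$ and a core of $\M$, and let
\[
J=\{\sigma:\kappa_\sigma\ge b_{i+1}\},\qquad F=N_0\cup\bigcup_{\sigma\notin J}\Omega_\sigma.
\]
Then $|F|\le c+2^pb_i$. For $\sigma\in J$ we have $|\Omega_\sigma\cap F|\le c$. Hence $|\Omega_\sigma\setminus F|\ge b_{i+1}-c\ge g(n,|F|)$, and also $\kappa'_\sigma\ge b_{i+1}\ge|\Omega_\sigma\cap F|+L$. For $\sigma\notin J$ we have $\kappa'_\sigma=\kappa_\sigma=|\Omega_\sigma\cap F|$. So Corollary~\ref{cor:stretch} gives $\kappa'\in\Spec(\psi)$.

In general, normalization frees some further set variables, say $q$ of them, which cut each Venn region into $2^q$ parts. If $B$ works for the normalized formula, then $2^qB$ works for $\psi$. Indeed, a partition into $2^q$ parts of a set of size at least $2^qB$ has a part of size at least $B$. It can thus be reproduced, up to truncation of the sizes at $B$, in any other set of size at least $2^qB$.

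Finally, the truth of $(\exists\vec x)(\exists\vec A)\psi$ depends only on the cardinalities of the Venn regions. Each of the finitely many vectors with coordinates at most $B$ can be tested by exhaustive search.
\end{proof}

\subsection{Satisfiability with cardinality constraints}

The number $B$ is too large to give an elementary decision procedure (Section~\ref{sec:examples}). We avoid computing it by using a small uniform model as a certificate for an infinite one.

We need a bound of Pottier \cite{Po}. Consider a system of at most $s$ homogeneous linear equations over the integers, in each of which the absolute values of the coefficients sum to at most $m$. Then every componentwise minimal nonzero solution in natural numbers has coordinate sum at most $(1+m)^s$. The same bound holds for the minimal solutions of an inhomogeneous system if the constant terms are counted as coefficients. This is because, for such a solution $y$, the vector $(y,1)$ is a minimal nonzero solution of the homogenized system.

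\begin{theorem}\label{thm:card}
Let $\Gamma$ range over cardinality constraints.
\begin{itemize}
\item[(a)] For $\psi$ in \TN, satisfiability of $\psi\wedge\Gamma$ over arbitrary domains is in $2$-\NEXP.
\item[(b)] For $\psi$ in \LR, satisfiability of $\psi\wedge\Gamma$ over finite domains is decidable. For $\psi$ in \LRh, with $h\ge1$ fixed, it is in $h$-\NEXP.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\psi$ is normalized and, after adding conjuncts $X=X$, that it contains the variables of $\Gamma$. Let $s$ be the length of the input. Suppose $\M\models\psi\wedge\Gamma$. Fix a core, and let $J$ be the set of indices of the infinite Venn regions.

Write each $|\tau|$ in $\Gamma$ as a sum of terms $|\Omega_\sigma|$. Call an inequality \emph{finitary} if both its sides are finite in $\M$. For $\sigma\notin J$ write $|\Omega_\sigma|=|\Omega_\sigma\cap N_0|+y_\sigma$. Each finitary inequality or its negation, whichever holds in $\M$, becomes a linear equation in the $y_\sigma$ and a slack variable. The resulting system has at most $s$ equations and $2^s+s$ unknowns, and its coefficients and constant terms are bounded in absolute value by $c\,2^{O(s)}$.

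Take a minimal solution $y'$ below the solution given by $\M$. Form $F$ by adding to $N_0$ exactly $y'_\sigma$ further points of $\Omega_\sigma$, for each $\sigma\notin J$. Replacing these $\Omega_\sigma$ by $\Omega_\sigma\cap F$ preserves the truth values of the finitary inequalities. Pottier's theorem gives a computable bound on $|F|$, which is $2^{s^{O(1)}}$ for fixed $h$.

For (b) we have $J=\emptyset$, and the relativization of $\M$ to $F$ satisfies $\psi\wedge\Gamma$. We conclude as in Theorem~\ref{thm:small}.

For (a), Corollary~\ref{cor:stretch} gives a uniform model of $\psi$ with frame $F,(R_\sigma)_{\sigma\in J}$ and at most $|F|+2^sL=2^{s^{O(1)}}$ individuals. List the distinct infinite cardinals among the $|\Omega_\sigma|$ as $\mu_0<\mu_1<\cdots$, and define $i_\sigma<2^s$ by $|\Omega_\sigma|=\mu_{i_\sigma}$. If each $R_\sigma$ is replaced by a set of cardinality $\aleph_{i_\sigma}$, then $\Gamma$ holds. Indeed, the atoms $\Fin(\tau)$ and the finitary inequalities have the same truth values as in $\M$. In every other inequality, an infinite side equals its largest term, so the truth value depends only on the order of the infinite cardinals.

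The algorithm therefore guesses an interpretation with $2^{s^{O(1)}}$ individuals, a frame $F,R_1,\dots,R_d$, and numbers $i_1,\dots,i_d<2^s$. It checks that the interpretation is a uniform model of $\psi$, and that $\Gamma$ holds when each $R_j$ is counted as having $\aleph_{i_j}$ elements. This takes doubly exponential time. We have shown that some guess succeeds if $\psi\wedge\Gamma$ is satisfiable. The converse is Lemma~\ref{lem:stretch}.
\end{proof}

\section{Expressiveness of the languages}\label{sec:expr}

\subsection{Examples}\label{sec:examples}

We use $Z=\emptyset$ and $|Z|<m$, for a constant $m$, as abbreviations of the obvious universal formulae. The \TN-formula
\[
(\forall Z)\bigl(Z\in A\to(\exists z\in Z)(\forall Z')(Z'\in A\wedge z\in Z'\to Z'=Z)\bigr)
\]
says that every member of $A$ has an element lying in no other member. If $E$ is the edge set of a finite simple graph, then
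\[
(\forall Z)\Bigl(Z=\emptyset\vee(\exists z\in Z)(\forall y)(\forall y')\bigl(y\in Z\wedge y'\in Z\wedge\{z,y\}\in E\wedge\{z,y'\}\in E\to y=y'\bigr)\Bigr)
\]
says that the graph is a forest. Both formulae have an alternation $\forall\exists\forall$, which the syntax of \TR{} and \FR{} excludes.

Large thresholds arise already in \TR. For $m\ge k\ge3$, let $\Delta(\vec z\,)$ say that $z_1,\dots,z_k$ are distinct, and consider
\[
(\forall Z)\Bigl(|Z|<m\vee\bigl((\exists\vec z\in Z)(\Delta(\vec z\,)\wedge\{\vec z\,\}\in A)\wedge(\exists\vec y\in Z)(\Delta(\vec y\,)\wedge\{\vec y\,\}\notin A)\bigr)\Bigr).
\]
This formula has length $O(m^2)$. The sizes of its models are exactly the positive integers below the two-colour Ramsey number $r_k(m)$ for $k$-element sets. By the stepping-up lemma of Erd\H{o}s and Hajnal \cite[Section~4.7]{GRS}, $r_k(m)\ge\exp_{k-2}(m)$ for each fixed $k$ and all large $m$. So the number $B$ of Theorem~\ref{thm:spectrum} has no elementary bound in $|\psi|$.

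\subsection{Counters and lower bounds}

\begin{theorem}\label{thm:hard}
For every $h\ge2$, satisfiability for \LRh{} is $h$-\NEXP-complete. Satisfiability for \TN, with or without cardinality constraints, is $2$-\NEXP-complete.
\end{theorem}

\begin{proof}
The upper bounds are in Theorems~\ref{thm:small} and~\ref{thm:card}. A \emph{domino system} is a finite set $T$ of tiles with horizontal and vertical compatibility relations $H,V\subseteq T^2$. By \cite[Theorem~6.1.2]{BGG}, for every problem in $h$-\NEXP{} there are a domino system and a polynomial-time map from inputs to pairs $(k,w)$, with $k\ge1$ in unary and $w\in T^*$, such that the following holds for every $s\ge\exp_h(k)$. The input is accepted if and only if the torus $\mathbb Z_s\times\mathbb Z_s$ has a tiling whose bottom row starts with $w$.

We define such a torus by nested binary counters, in the manner of Stockmeyer \cite{St}. To keep the quantifiers linked, every counter will contain a marker for each of its bit positions.

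\emph{Numerals.} Take global set variables $X_j,Y_j$ for $1\le j\le k+2$. Let $\delta$ be the conjunction of
\begin{gather*}
(\forall z)\bigwedge_j(z\in X_j\leftrightarrow z\notin Y_j),\qquad
(\forall z)(\forall z')\Bigl(\bigwedge_j(z\in X_j\leftrightarrow z'\in X_j)\to z=z'\Bigr),\\
(\forall Z_1)\dots(\forall Z_{k+2})\Bigl(\bigwedge_j(Z_j=X_j\vee Z_j=Y_j)\to(\exists z\in Z_1\cap\dots\cap Z_{k+2})\,z=z\Bigr).
\end{gather*}
It says that membership in the $X_j$ puts the individuals in bijection with the strings of $k+2$ bits. We call the individuals \emph{numerals of sort $0$}.

Put $m_0=2^{k+2}$ and $m_{i+1}=2^{m_i/2}$. Numerals of sort $i$ will be identified with the residues modulo $m_i$. A \emph{numeral of sort $i+1$} is a set $U$ of numerals of sort $i$ that contains all the even ones. For $0\le j<m_i/2$, its bit $j$ is $1$ if and only if $2j+1\in U$. On objects that are not numerals we let $x+1=x$.

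\emph{Definability.} Call a relation \emph{definable} if it and its complement are both expressed, in the models of $\delta$, by formulae of the following kind. They are constructible in time polynomial in $k$, their bound variables have sort below $h$, and each existential subformula is a bounded block whose guards include all its free variables other than the $X_j$ and $Y_j$.

Definable relations are closed under Boolean operations. They are closed under $(\exists x\in U)$ and $(\forall x\in U)$ when $U$ is the only other argument. The same holds for quantification over $U\cap U'$ when $U$ and $U'$ are the only other arguments. Finally, a total function $f$ with a definable graph can be substituted into them: express $\theta(f(x))$ by $(\forall y)(y\ne f(x)\vee\theta(y))$, and its negation by $(\forall y)(y\ne f(x)\vee\neg\theta(y))$.

We show that at each sort below $h$ the following are definable: being a numeral ($\Num$), being an even numeral ($\Even$), being a numeral with top bit $1$ ($\High$), and the graph of $x\mapsto x+1$. At sort $0$ they have quantifier-free definitions. Assume that they are definable at sort $i\le h-2$, and let $x$ have sort $i$. Put
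\begin{align*}
\Last(x)&\equiv\Even(x)\wedge\High(x)\wedge\neg\High(x+2),\\
\Flip&\equiv(x+3\in U\leftrightarrow x+3\notin U'),\\
\Carry&\equiv(x+1\in U\wedge x+1\notin U').
\end{align*}
The first formula says that $x=m_i-2$. For $x=2j$, the second says that $U$ and $U'$ differ in bit $j+1$, counted cyclically, and the third says that bit $j$ changes from $1$ to $0$. At sort $i+1$ we then have
\begin{align*}
\Num(U)&\iff(\forall x\in U)\Num(x)\wedge(\exists x\in U)\Even(x)\wedge(\forall x\in U)(\Even(x)\to x+2\in U),\\
\Even(U)&\iff\Num(U)\wedge(\forall x\in U)(\Last(x)\to x+3\notin U),\\
\High(U)&\iff\Num(U)\wedge(\forall x\in U)(\Last(x)\to x+1\in U).
\end{align*}
Two numerals $U,U'$ both contain every even $x$. So $U'=U+1$ holds exactly when
\begin{equation}\label{eq:succ}
(\forall x\in U\cap U')\Bigl(\Even(x)\to\bigl(\Flip\leftrightarrow(\Last(x)\vee\Carry)\bigr)\Bigr).
\end{equation}
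This completes the induction.

\emph{The torus.} Read the lower and upper halves of the bits of a numeral of sort $h-1$ as the coordinates of a point of $\mathbb Z_s\times\mathbb Z_s$, where $s=2^{m_{h-2}/4}$. Since $m_0/4=2^k$ and $m_{i+1}/4\ge2^{m_i/4}$, we have $s\ge\exp_h(k)$.

For $x=2j$ of sort $h-2$, bit $j+1$ lies in the upper half if and only if $\High(x+2)$. It is the first bit of its half if and only if $\High(x)\leftrightarrow\neg\High(x+2)$. The horizontal successor relation on numerals is therefore defined by (\ref{eq:succ}) with $\Last(x)\vee\Carry$ replaced by
\[
\neg\High(x+2)\wedge\bigl((\High(x)\leftrightarrow\neg\High(x+2))\vee\Carry\bigr).
\]
For the vertical successor, change the first conjunct to $\High(x+2)$. The origin is the numeral $U$ with $(\forall x\in U)\Even(x)$.

Take a global variable $C_t$ of sort $h$ for each tile $t$. Conjoin to $\delta$ the following statements: each numeral of sort $h-1$ lies in exactly one $C_t$; horizontal and vertical successors carry compatible tiles; and every chain of $|w|$ horizontally consecutive numerals starting at the origin carries $w$. These are universal closures of Boolean combinations of definable relations and atoms $U\in C_t$. The result is an \LRh-formula, and a \TN-formula if $h=2$. It is satisfiable if and only if the required tiling exists.
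\end{proof}

\subsection{Three extensions that fail}\label{sec:limits}

\begin{proposition}
There is an \LR-formula, with quantifiers of sorts $0$ and $1$ only and one free variable, of sort $3$, that has models of all positive finite sizes and no infinite model.
\end{proposition}

\begin{proof}
Let $v$ have sort $3$ and write $x\preceq y$ for $\langle x,y\rangle\in v$. Take the universal axioms saying that $\preceq$ is a linear order, together with
\[
(\forall Z)\bigl(Z=\emptyset\vee(\exists x\,x'\in Z)(\forall y)(y\in Z\to x\preceq y\wedge y\preceq x')\bigr).
\]
A linear order is finite exactly when every nonempty subset has a least and a greatest element.
\end{proof}

So Theorem~\ref{thm:spectrum} does not extend to four sorts. The next result shows that Theorem~\ref{thm:card}(b) cannot be extended to arbitrary domains, even with three sorts.

\begin{proposition}
Satisfiability of $\psi\wedge\neg\Fin(X)\wedge\neg\Fin(\overline X)$ is undecidable for \LR-formulae $\psi$ with terms of sort at most $2$ and one universal quantifier of sort $2$.
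\end{proposition}

\begin{proof}
By a theorem of Kalm\'ar and Sur\'anyi \cite[Chapter~3]{BGG}, satisfiability is undecidable for first-order sentences $\varphi=\forall u_1\dots\forall u_k\exists u_{k+1}\,\theta$, where $\theta$ is quantifier-free, has no equality, and uses one binary relation symbol $P$. Put
\[
\El(Z)\equiv(\exists y\,y'\in Z)(\{y,y'\}=Z\wedge y\in X\wedge y'\notin X).
\]
Let $x$ be a global variable. A collection $A$ codes a structure whose elements are the members of $A$ satisfying $\El$. The relation $P(Z,Z')$ holds in it when $\{y,y',x\}\in A$, where $y$ is the point of $Z\cap X$ and $y'$ is the point of $Z'\setminus X$. As these points are unique, $P(Z,Z')$ and $\neg P(Z,Z')$ are both expressed by universal formulae.

Let $\theta'(Z_1,\dots,Z_{k+1})$ result from substituting these formulae for the literals of the negation normal form of $\neg\theta$. Let $\psi$ be
\[
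(\forall A)\Bigl[(\forall Z)\bigl(Z\in A\to\neg\El(Z)\bigr)\vee(\exists Z_1\dots Z_k\in A)\Bigl(\bigwedge_{i\le k}\El(Z_i)\wedge(\forall Z_{k+1})\bigl(Z_{k+1}\in A\wedge\El(Z_{k+1})\to\theta'\bigr)\Bigr)\Bigr].
\]
This formula is normalized, and it says that no collection codes a model of $\varphi$. If $\varphi$ is unsatisfiable, then $\psi$ holds in every interpretation.

Otherwise $\varphi$ has a finite or countable model. Suppose that $X$ and its complement are infinite. For the elements $u$ of that model choose distinct points $a_u\in X$ and $b_u\notin X$, all different from $x$. The pairs $\{a_u,b_u\}$, together with the triples $\{a_u,b_{u'},x\}$ such that $P(u,u')$, code the model. So $\psi$ is false. Thus $\psi\wedge\neg\Fin(X)\wedge\neg\Fin(\overline X)$ is satisfiable exactly when $\varphi$ is not.
\end{proof}

\begin{proposition}
Satisfiability of $\psi\wedge Y_0=\bigcup E_0\wedge Y_1=\bigcup E_1$ is undecidable for \TR-formulae $\psi$.
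\end{proposition}

\begin{proof}
It is undecidable whether a domino system $(T,H,V)$ tiles $\mathbb N\times\mathbb N$ \cite{Be}. Take set variables $P_0,P_1,Q_0,Q_1$ and collection variables $C_t$ for $t\in T$. Write $P=P_0\cup P_1$ and $Q=Q_0\cup Q_1$. Let $\psi$ say the following, for $i=0,1$.
\begin{enumerate}
\item The sets $P_0,P_1,Q_0,Q_1$ are nonempty and pairwise disjoint, and $P_i\cup Q_i\subseteq Y_i$.
\item Every member of $E_i$ is a pair $\{x,x'\}$ with $(x,x')\in(P_0\times P_1)\cup(Q_0\times Q_1)$.
\item For $x\in P$ and $y\in Q$, the pair $\{x,y\}$ lies in exactly one $C_t$. We call $t$ its tile.
\item If $x\in P_i$, $\{x,x'\}\in E_i$ and $y\in Q$, then the tiles of $\{x,y\}$ and $\{x',y\}$ are related by $H$. If $y\in Q_i$, $\{y,y'\}\in E_i$ and $x\in P$, then the tiles of $\{x,y\}$ and $\{x,y'\}$ are related by $V$.
\end{enumerate}
Only item 2 needs a set quantifier. Its witnesses satisfy $\{x,x'\}=Z$, so (\ref{eq:link}) is valid and $\psi$ is a \TR-formula.

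In a model of $\psi$ and the two literals, items 1 and 2 yield a sequence $x_0,x_1,\dots$ with $x_a\in P_{a\bmod2}$ and $\{x_a,x_{a+1}\}\in E_{a\bmod2}$. They yield a similar sequence $y_0,y_1,\dots$ in $Q$. Placing the tile of $\{x_a,y_b\}$ at $(a,b)$ gives a tiling.

Conversely, given a tiling, take distinct individuals $x_a$ and $y_a$ for $a\in\mathbb N$. Put $x_a$ in $P_{a\bmod2}$ and $y_a$ in $Q_{a\bmod2}$. Let $E_i$ consist of the pairs $\{x_a,x_{a+1}\}$ and $\{y_a,y_{a+1}\}$ with $a\equiv i\pmod2$, let $Y_i=\bigcup E_i$, and read the $C_t$ off the tiling. This is a model.
\end{proof}

In particular, a language that is closed under conjunction and contains both \TR{} and $\mathrm{3LSSPU}$ has an undecidable satisfiability problem.

\section{Conclusions and future work}\label{sec:concl}

The small model property of \TR{} extends to all finite sorts and to any depth of linked quantification, and each additional sort costs one exponential in the complexity of satisfiability. For the three-sorted fragment \TN, all model sizes can be computed. Cardinality constraints on free set variables, including constraints that force infinite sets, can be added to that fragment without leaving $2$-\NEXP.

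We leave three questions open. Is the existence of an infinite model decidable when quantifiers have sorts $0$ and $1$ but free variables have arbitrary sorts? Does \TN{} remain decidable if $\Fin$ may be applied to bound set variables? Is \TR{} decidable with a single general union literal?

\end{document}
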